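# The memory cost of subsampling in online matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampled online matrix factorization reads a random part of each column and compensates by storing a few statistics per column. We determine what such memory can achieve, over all algorithms that keep $S$ bits and see a $p\times n$ matrix only through random masks. When single views are weak, the time needed to find a planted atom scales as $\sqrt{p/\min(S,n)}$, up to logarithmic factors. Per-column statistics thus give up to a quadratic speed-up, and no substantially smaller memory does. Further memory then does not improve precision until it reaches order $np/E$, where $E$ is the number of epochs. More precisely, for every weighted sum of the entries, the best error is that of plain averaging on all but the $\Theta(SE)$ largest weights. The averaging constant is exact. As a consequence, low-dimensional statistics cannot give masked dictionary learning a linear rate of convergence within the first $\Theta(np/S)$ epochs.

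**Setup.** Let $X\in\mathbb R^{p\times n}$ have columns $x^{(i)}$. Dictionary learning seeks $D\in\mathbb R^{p\times k}$, with columns in the unit ball, that minimizes

$$\bar f(D)=\frac1n\sum_{i=1}^n\min_{\alpha\in\mathbb R^k}\ \tfrac12\|x^{(i)}-D\alpha\|_2^2+\lambda\|\alpha\|_1 .$$

We use the sampling scheme of Mensch, Mairal, Varoquaux and Thirion [3]. The stream makes $\tau$ cycles through the columns. At each visit, every entry of the current column is revealed independently with probability $1/r$, where $r\ge2$. A visit shows $q=p/r$ entries on average, and the stream amounts to $E=\tau/r$ *epochs*.

An *$S$-bit algorithm*, $S\ge1$, sees the positions and values of the revealed entries and updates a state of $S$ bits by an arbitrary rule. It has a free clock and free random bits, which are independent of the masks and can be reread. Its output is a function of these bits and of its final state. Below, $c$ and $C$ are positive universal constants that may change between occurrences. Information is measured in nats.

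**Problem.** The masked version [2] of online dictionary learning [1] stores nothing about individual columns. The SOMF algorithm [3, 4] adds running averages for each column, by analogy with the tables of SAG and SAGA [6, 7]. It converges to stationary points, and Lyu [5] proved rates for algorithms of this family.

These are upper bounds for particular methods, and they leave two questions open. Is a table with one row per column needed, or could a better algorithm do without it? And can such a table remove the variance due to the masks, as it removes the variance due to column sampling in SAG?

**Contribution.** We answer both questions with matching upper and lower bounds. Theorem 1 shows that the table is necessary, and sufficient up to logarithmic factors, to find an atom in the shortest possible time. Theorem 2 gives the trade-off between time, memory and precision for every weighted sum, including the products $X^\top d$ and $X\alpha$ from which factorization algorithms are built. Theorem 3 transfers this trade-off to the excess risk $\bar f-\min\bar f$.

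Earlier lower bounds concern other restrictions. Gonen et al. [8] limit the number of entries per sample, but their samples are never revisited. Arjevani et al. [9] hide the indices of a finite sum, without limiting memory. Closest to Theorem 2 are the Gap-Hamming bound [11] and Woodruff's bound for counting distinct elements in a random stream [10]. The latter treats streams of a constant number of epochs. We need arbitrarily many epochs, each of which shows a constant fraction of the same data.

Several tools are borrowed. The lower bound in Theorem 1 is in the spirit of distributed data-processing inequalities [13, 14], and the matching algorithm is a variant of subsampled power iteration [15]. Theorem 2 uses a discrete van Trees argument [18] and the pinning technique of [16, 17]. Hadar et al. [12] used Fisher information for two-party Gap-Hamming. To our knowledge, the score constructed in Section 3, which compares the true stream with streams where one entry is deleted, is new.

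The bounds apply to methods that touch only revealed entries. They cover [2] and the code estimators of SOMF. They do not cover the second thread of SOMF, which reads whole columns.

## 1 Algorithms

**Averaged statistics.** Write the $N=np$ entries as $x_1,\dots,x_N$, fix weights $u\in\mathbb R^N$, and partition the entries into groups. The target is the vector $\theta$ of group sums

$$\theta_g=\sum_{i\in g}u_ix_i .$$

Taking columns or rows as groups gives $X^\top d$ or $X\alpha$. *Averaging* adds $r\,u_ix_i/(\tau+r-1)$ to the corresponding accumulator each time entry $i$ is seen. For a fixed dictionary, this is the recursion of [3] for $D^\top x^{(i)}$, with weight $1/(t+r-1)$ at the $t$-th visit. If the entries are independent uniform signs, a direct computation gives

$$\mathbb E\|\hat\theta-\theta\|^2=\frac{\|u\|^2}{1+\tau/(r-1)} .\tag{1}$$

With unlimited memory, the error would be $(1-1/r)^\tau\|u\|^2\le e^{-E}\|u\|^2$.

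**Tracked codes.** In the *planted model*, an atom $d\in\{\pm1\}^p$ and codes $a\in\{\pm1\}^n$ are uniform. Given these, the entries $x_{ji}$ are independent signs with mean $\rho\,d_ja_i$. The matrix is drawn once and then streamed. Put

$$\tau_0=\frac1{q\rho^2},\qquad \ell=\log(np),\qquad S'=\min(S,n).$$

Even when $d$ is known, about $\tau_0$ visits are needed to guess one code.

Let $\operatorname{rd}(y)$ be a random sign whose mean is $y$ clipped to $[-1,1]$. For suitable constants $c_1,C_1,K$, set

$$s=\lfloor c_1S'/\ell\rfloor,\quad h=\lceil K\ell\tau_0\sqrt{p/s}\,\rceil,\quad B_1=C_1\sqrt{\ell hq},\quad B_2=C_1\sqrt{\ell hs/r}.$$

**Algorithm 1.** Split the rows into two halves, and initialize $\hat d$ with random signs on one half. Repeat the following round $\lceil\log_2p\rceil+2$ times, each time tracking $s$ columns not tracked before.

1. *Code computation, $h$ cycles.* For each tracked $i$, let $\beta_i$ be the sum of $\hat d_jx_{ji}$ over all observations with $j$ in the current half. Set $\hat a_i=\operatorname{rd}(\beta_i/B_1)$.
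2. *Dictionary update, $h$ cycles.* For each $j$ in the other half, let $y_j$ be the sum of $\hat a_ix_{ji}$ over all observations with $i$ tracked. Set $\hat d_j=\operatorname{rd}(y_j/B_2)$, then swap the halves.

**Exact counting.** Averaging is inexact because different entries are seen different numbers of times. The next algorithm counts the heaviest entries exactly once.

**Algorithm 2.** Cut the stream into windows of $\lceil r\rceil$ cycles. Arrange the entries of largest weight in $\lfloor S/21\rfloor$ lanes, each of length at most $\lfloor E/8\rfloor$.

1. At the start of window $l$, declare the $l$-th entry of each lane *pending*.
2. When a pending entry is seen, add $u_ix_i$ to its accumulator and clear its flag.
3. In each lane, store only the flags from the oldest pending entry to the newest declared one. Stop counting if they do not fit in $S$ bits.

All other entries are treated by averaging.

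**Guarantees.** The first result concerns finding the dictionary.

**Theorem 1.** *In the planted model, assume that $p$ is even, $p\le S'$, $n\le p\tau_0$, $q\ge\ell$ and $r\ge\tau_0^2$.*

*(a) If $1\le\tau\le c\,\tau_0\sqrt{p/S'}$, the output $\hat d\in\{\pm1\}^p$ of any $S$-bit algorithm satisfies $\mathbb P(|\langle\hat d,d\rangle|\ge p/2)\le1/4$. This remains true if all masks are known in advance.*

*(b) If $S'\ge Cp\ell^3$, Algorithm 1 uses at most $S$ bits and $C\ell^{5/2}\tau_0\sqrt{p/S'}$ cycles, and returns $\pm d$ with probability at least $3/4$.*

Take $n=p\tau_0$ and ignore logarithms. Any algorithm with memory of the size of the dictionary needs $\tau_0$ cycles. One counter per column reduces this to $\sqrt{\tau_0}$, which is optimal even with unlimited memory.

The second result concerns precision. Let $u_{(1)}\ge u_{(2)}\ge\cdots$ be the sorted values of $|u_i|$, padded with zeros, and define

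$$\operatorname{tail}_s(u)=\sum_{i>s}u_{(i)}^2,\qquad \mathcal T_s(u)=\sum_i\min(u_i^2,u_{(s)}^2)\ \ge\ \operatorname{tail}_s(u).$$

**Theorem 2.** *Let the entries be independent uniform signs, and let $E\ge1$.*

*(a) For each $\epsilon>0$ there is $C_\epsilon$ such that, for all weights and groups, every $S$-bit algorithm satisfies*

$$\mathbb E\|\hat\theta-\theta\|^2\ \ge\ (1-\epsilon)\,\frac{\mathcal T_s(u)}{1+\tau/(r-1)},\qquad s=\lceil C_\epsilon SE\rceil .$$

*(b) If all $|u_i|=1$ and $SE\le cN$, every $S$-bit algorithm satisfies $\mathbb P(\|\hat\theta-\theta\|^2\le cN/E)\le1/10$.*

*(c) If $S,E\ge C\log(2N)$, Algorithm 2 uses $S$ bits besides its accumulators and satisfies*

$$\mathbb E\|\hat\theta-\theta\|^2\ \le\ \frac{\operatorname{tail}_s(u)}{1+\tau/(r-1)}+\frac{\|u\|^2}{N^2},\qquad s=\lfloor cSE\rfloor .$$

Since $\mathcal T_s(u)\ge\|u\|^2-s\|u\|_\infty^2$, averaging is optimal up to a factor $1+o(1)$ whenever $SE=o(\|u\|^2/\|u\|_\infty^2)$. For equal weights, the error stays at the level (1) until $SE$ is of order $N$, and then collapses. For $u_{(i)}=i^{-b}$ with $1/2<b<1$ and $SE\le cN$, parts (a) and (c) give the faster rate $\Theta(S^{1-2b}E^{-2b})$.

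**Theorem 3.** *Let $\lambda=1/2$, let $p$ be even and let $k$ divide $n$. There is a distribution of matrices, with columns of norm at most $2$, for which the following holds. If $E\ge1$ and $k(n+p)\le S\le c\,np/E$, the output of any $S$-bit algorithm satisfies*

$$\bar f(\hat D)-\min\bar f\ \ge\ \frac{c\,k}{nE}\qquad\text{with probability at least }3/4 .$$

In terms of the number $T=n\tau$ of iterations, the bound is $c\,kr/T$. With $O(k)$ numbers per row and per column, it holds for order $\min(n,p)/k$ epochs, up to the word length.

## 2 Finding the dictionary

**Proof of Theorem 1(a).** Put $\eta=1/\tau_0$. The assumptions give $\eta\le\tau\eta\le c$ and $\tau\le\sqrt r$. Reveal the masks and fix the random bits of the algorithm.

For $t\ge1$, let $O_{t,i}$ be the set of rows of column $i$ seen in cycle $t$ and in no other cycle. Let $O_{0,i}$ be the set of rows seen at least twice. Each $|O_{t,i}|$ is binomial with mean at most $q$; for $t=0$ this uses $\tau^2\le r$. Since $q\ge\ell$, all these sets have at most $10q$ elements with probability at least $0.99$. Fix such masks.

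Let $Y_{t,i}$ be the entries indexed by $O_{t,i}$, and let $Y_t=(Y_{t,i})_i$. These blocks are independent given $(d,a)$. Let $M_t$ be the state after cycle $t$, and put $\Pi_t=(Y_0,M_1,\dots,M_t)$, with $\Pi_{-1}$ empty. Then $M_t$ is a function of $(Y_t,\Pi_{t-1})$.

*Information about the codes.* Let $\mu_{t,i}=\mathbb E[a_i\mid d,a_{-i},\Pi_t]$. We claim that

$$\sum_i\mathbb E\mu_{t,i}^2\le C(n\eta+\tau\eta S').\tag{2}$$

Condition on $(d,a)$. Let $Z_{t,i}$ be the likelihood of $\Pi_t$ with $a_i$ flipped, divided by its true likelihood. This is a positive martingale in $t$ with $Z_{-1,i}=1$, and

$$\mu_{t,i}^2=\Big(\frac{1-Z_{t,i}}{1+Z_{t,i}}\Big)^2\le\min\{1,(Z_{t,i}-1)^2\}.$$

Write $z_{t,i}=Z_{t,i}/Z_{t-1,i}$. Stopping the martingale when it first leaves $[1/2,3/2]$ gives

$$\mathbb E\mu_{t,i}^2\le9\sum_{t'\le t}\mathbb E(z_{t',i}-1)^2 .$$

The signs $\xi_{ji}=d_ja_ix_{ji}$ are independent with mean $\rho$, and

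$$z_{t,i}=\mathbb E\Big[\prod_{j\in O_{t,i}}(1+g_{ji})\ \Big|\ \Pi_t\Big],\qquad g_{ji}=-\frac{2\rho(\xi_{ji}-\rho)}{1-\rho^2}.$$

The $g_{ji}$ are centered, with variance at most $8\rho^2$. The product therefore has variance at most $C\eta$, and $\sum_i\mathbb E(z_{t,i}-1)^2\le Cn\eta$ for every $t\ge0$.

For $t\ge1$ there is a second bound. Expand the product as $1+\sum_jg_{ji}+R_i$. Orthogonality gives $\mathbb ER_i^2\le C\eta^2$. The signs in $Y_t$ are independent of each other and of $\Pi_{t-1}$, so their conditional mutual informations with $M_t$ sum to at most $S$. By Pinsker's inequality,

$$\sum_i\sum_{j\in O_{t,i}}\mathbb E\big(\mathbb E[\xi_{ji}\mid\Pi_t]-\rho\big)^2\le2S .$$

Cauchy–Schwarz within each column now gives $\sum_i\mathbb E(z_{t,i}-1)^2\le C(\eta S+n\eta^2)$. Take the better of the two bounds, sum over $t$ and use $\tau\eta\le1$. This proves (2).

*Information about the atom.* Given $(d,a_{-i},\Pi_{t-1})$, the code $a_i$ has mean $\mu=\mu_{t-1,i}$. With $Q=|O_{t,i}|$, the $\chi^2$-divergence of $Y_{t,i}$ from the uniform law is

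$$\sum_{j\ge2\text{ even}}\binom Qj\rho^{2j}+\mu^2\sum_{j\text{ odd}}\binom Qj\rho^{2j}\le C(\eta^2+\eta\mu^2).$$

The quantity $I(d;Y_t\mid\Pi_{t-1})$ is at most the expected Kullback–Leibler divergence of $Y_t$, given $(d,\Pi_{t-1})$, from the uniform law. Apply the chain rule over columns. In the $i$-th term, additionally conditioning on $a_{-i}$ can only increase the divergence, and it makes the earlier columns of $Y_t$ irrelevant. Using (2), we obtain

$$I(d;\Pi_\tau)\le\sum_{t=0}^\tau I(d;Y_t\mid\Pi_{t-1})\le C(\tau n\eta^2+\tau^2\eta^2S')\le Ccp .$$

The last step uses $n\eta\le p$ and the bound on $\tau$.

For fixed $\hat d$, at most a fraction $2e^{-p/8}$ of all atoms satisfy $|\langle\hat d,d\rangle|\ge p/2$. By Fano's inequality, the success probability is at most $(Ccp+\log2)/(p/8-\log2)$. Since $p\ge\tau_0^2\ge c^{-2}$, this is below $1/8$ for small $c$. ∎

**Proof of Theorem 1(b).** Choose $c_1$ small, then $C_1$, $K$ and $C$ large, in this order. There are enough columns for all rounds, and the counters take $O(\ell(s+p))\le S$ bits. Moreover $s\ge p$ and $h\le\tau_0\le r$. The number of cycles is $2h(\lceil\log_2p\rceil+2)$, which is within the stated bound.

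Condition on $(d,a)$. Each step uses entries that no earlier step has used. Given the past, each sum $Z=a_i\beta_i$ or $Z=d_jy_j$ thus has independent terms, each a sign times a $\mathrm{Bin}(h,1/r)$ count. The $j$-th moment of such a count is at most $5\,j!\,h/r$.

Let $B$ be the corresponding threshold $B_1$ or $B_2$. Since $hq\ge\ell$ and $hs/r\ge\ell$, Bernstein's inequality gives $|Z-\mathbb EZ|\le B/4$ except with probability $(np)^{-20}$. Also $|Z|\le np$. Separating the cases $\mathbb EZ\le3B/4$ and $\mathbb EZ>3B/4$, we get, whenever $\mathbb EZ\ge0$,

$$\mathbb E\operatorname{rd}(Z/B)\ge\tfrac12\min(1,\mathbb EZ/B)-(np)^{-10}.\tag{3}$$

Call *overlap* the average of $\hat d_jd_j$ over the current half, or of $\hat a_ia_i$ over the tracked columns. In steps 1 and 2, $\mathbb EZ/B$ equals the incoming overlap multiplied by, respectively,

$$g_1=\frac1{2C_1}\sqrt{\frac h{\tau_0\ell}},\qquad g_2=\frac1{C_1}\sqrt{\frac{hs}{\tau_0p\ell}} .$$

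We have $g_1\le1$, $g_2^2\le s/p$ and $G:=g_1g_2\ge K/(2C_1^2)\ge64$. In particular $g_1\ge n^{-1/2}$, so the last term of (3) is negligible below.

With probability at least $0.9$, the initial overlap has absolute value at least $c_0/\sqrt p$, for a universal $c_0>0$. Replacing $(d,a)$ by $(-d,-a)$ if necessary, assume it is positive.

Suppose a round starts with overlap at least $\mu\in[c_0/\sqrt p,1/4]$. By (3) and Chebyshev's inequality, the code overlap is at least $g_1\mu/4$, except with probability

$$\frac C{sg_1^2\mu^2}\le\frac C{pG^2\mu^2}.$$

Put $\mu'=\min(1,G\mu/4)$. By the same argument, the new dictionary overlap is at least $\mu'/4\ge\min(1/4,4\mu)$, except with probability $C/(p\mu'^2)$.

Over all rounds, these probabilities sum to at most $C/(Gc_0)^2+C\ell/p\le1/10$. After $\lceil\log_2p\rceil$ rounds, the overlap is at least $1/4$. In the last two rounds we then have $\mathbb E[d_jy_j]\ge2B_2$, so every $\hat d_j$ equals $d_j$, up to a negligible probability. ∎

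## 3 Refining the dictionary

**Relay protocols.** We first prove a statement about communication. Let $x\in\{\pm1\}^N$ be uniform and $0<\nu\le1$. There are $m$ players. Player $l$ sees the vector $(b^l_ix_i)_i$, where the $b_i^l\in\{0,1\}$ are independent and $\mathbb P(b_i^l=0)=1/(1+\nu)$. The player also sees all earlier messages, and sends a possibly randomized message $M_l$ of $S$ bits.

For a function $g$ of $x$, write $\partial_ig=(g|_{x_i=1}-g|_{x_i=-1})/2$.

**Proposition 4.** *Let $w\in[-1,1]^N$ and $V=\|w\|^2$, and assume $\gamma:=(mS/V)^{1/6}\le1/2$. There are a random variable $\pi$ containing all the messages and functions $W_i(x,\pi)\ge0$ such that, with $\delta=\sum_iw_ix_iW_i$,*

$$\mathbb E[x_iW_i\,g(x,\pi)]=\mathbb E[W_i\,\partial_ig]\quad\text{for all }g,\tag{4}$$

$$\sum_iw_i^2\,\mathbb E|W_i-1|\le C\gamma V,\tag{5}$$

$$\mathbb E\delta^2\le(1+m\nu+C\gamma m)V.\tag{6}$$

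Thus $\delta$ acts as a score function, and (6) bounds the Fisher information. Roughly, $W_i$ is the likelihood ratio for deleting entry $i$ from the stream. It must be truncated for the entries that the players follow closely. The main work is to show that the truncation creates little correlation between different entries.

**Deleting entries.** Put $\eta=\gamma^3/m$, so that $S=\gamma^3\eta V$. After player $l$ speaks, draw a set $J_l$ that contains each index independently with probability $t_l\le\eta$, and publish which entries of $J_l$ the player saw. The rates $t_l$ are chosen in Lemma 5. Let $\pi_l$ consist of $M_l$ and this extra data, and let $\pi=(\pi_1,\dots,\pi_m)$.

The protocol also makes sense for $x\in\{-1,0,1\}^N$, a zero being an entry that is never seen. Let $p_x^l$ be the conditional probability of $\pi_l$ given $\pi_{<l}$ on input $x$. Put

$$P_x(\pi)=\prod_lp^l_x,\qquad L_x=(\log p_x^l)_{l\le m}.$$

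Let $\mathcal F_l=\sigma(x,\pi_{\le l})$ and $\xi_i^l=(1+\nu)(1-b_i^l)$. For $x\in\{\pm1\}^N$ and $i\ne j$, Bayes' rule gives

$$z_i^l:=\frac{p^l_{x^{i\to0}}}{p^l_x}=\mathbb E[\xi_i^l\mid\mathcal F_l],\qquad z_{ij}^l:=\frac{p^l_{x^{i,j\to0}}}{p^l_x}=\mathbb E[\xi_i^l\xi_j^l\mid\mathcal F_l].$$

In particular $z_i^l\le2$ and $z_{ij}^l\le4$. Let $\kappa^l$ be the covariance matrix of $\xi^l$ given $\mathcal F_l$. Its entries are

$$\kappa^l_{ij}=z_{ij}^l-z_i^lz_j^l\quad(i\ne j),\qquad \kappa^l_{ii}=(1+\nu)z_i^l-(z_i^l)^2 .$$

When the index $l$ is omitted, a symbol denotes the whole sequence over $l$. For sequences, we use the norm

$$\|y\|_\star=\max_l|y_1+\dots+y_l|+\|y\|_2 .$$

It does not increase when passing to a prefix, and entrywise products satisfy $\|yy'\|_\star\le2\|y\|_2\|y'\|_2$. We set it to $\infty$ for a sequence involving $\log0$. For nonnegative sequences $A,B$, define

$$\Lambda(A,B)=\max_l\Big(\sum_{l'\le l}(A_{l'}-B_{l'})\Big)^2+\sum_l\big(\sqrt{A_l}-\sqrt{B_l}\big)^2,$$

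and put $\Lambda_{ij}=\Lambda(z_{ij},z_iz_j)$.

**Lemma 5.** *The rates $t_l$ can be chosen so that*

$$\sum_iw_i^2\,\mathbb E\|z_i-1\|_\star^2\le C\gamma^3V,\qquad\sum_{i\ne j}|w_iw_j|\,\mathbb E\Lambda_{ij}\le C\gamma^3mV .$$

*Proof.* Fix $l$ and drop it from the notation. All mutual informations are conditional on $\mathcal F_{l-1}$, of which $b$ is independent. Let $\Phi(t)=I(b_J;M\mid J)$, where $J$ has rate $t$. Differentiating this polynomial and using the independence of the $b_i$ gives

$$\Phi'(t)=\sum_iI(b_i;M\mid b_{J\setminus i},J),\qquad\Phi''(t)=\sum_{i\ne j}I(b_i;b_j\mid M,b_{J\setminus\{i,j\}},J).$$

So $\Phi$ is nondecreasing and convex, with $0\le\Phi\le S$. Hence $\Phi'\le2S$ on $[0,\eta]$, and some $t_l\le\eta$ satisfies $\Phi''(t_l)\le2S/\eta=2\gamma^3V$. We choose this rate.

We have $I(b_i;\pi_l)\le\eta+I(b_i;M\mid b_{J\setminus i},J)$. Pinsker's inequality therefore gives

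$$\sum_iw_i^2\,\mathbb E(z_i^l-1)^2\le2(\eta V+2S)\le4\eta V.\tag{7}$$

The $z_i^l-1$ are martingale differences in $l$, so Doob's inequality gives the first claim.

Next, $\sum_{i\ne j}I(b_i;b_j\mid\pi_l)\le\Phi''(t_l)$. Relative entropy dominates squared Hellinger distance. Keeping only the outcome $b_i=b_j=0$, we obtain

$$\sum_{i\ne j}\mathbb E\Big(\sqrt{z^l_{ij}}-\sqrt{z^l_iz^l_j}\Big)^2\le8\gamma^3V.\tag{8}$$

This controls the second part of $\Lambda_{ij}$. It also controls $\sum_{i\ne j}\mathbb E(\kappa_{ij}^l)^2$, because $|\kappa_{ij}|\le4|\sqrt{z_{ij}}-\sqrt{z_iz_j}|$.

For the first part, let $\Gamma^l=\mathbb E[(z^l-1)(z^l-1)^\top\mid\mathcal F_{l-1}]$. Then $0\preceq\Gamma^l\preceq\operatorname{Cov}(\xi^l)\preceq I$. For $i\ne j$ we have $\mathbb E[\kappa_{ij}^l\mid\mathcal F_{l-1}]=-\Gamma^l_{ij}$. By Doob's inequality and Cauchy–Schwarz,

$$\mathbb E\max_l\Big(\sum_{l'\le l}\kappa^{l'}_{ij}\Big)^2\le8\sum_l\mathbb E(\kappa_{ij}^l)^2+2m\sum_l\mathbb E(\Gamma^l_{ij})^2 .$$

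Finally,

$$\sum_{i,j}|w_iw_j|\Gamma_{ij}^2\le\sum_iw_i^2(\Gamma^2)_{ii}\le\sum_iw_i^2\Gamma_{ii}.$$

The second claim now follows from (7) and (8). ∎

**Lemma 6.** *If $\|\log A\|_\star\le10$ or $\|\log B\|_\star\le10$, then $\min(1,\|\log A-\log B\|_\star)\le C\sqrt{\Lambda(A,B)}$.*

*Proof.* By symmetry, assume the bound on $B$. We may also assume that $\Lambda$ is below a small constant. Then all entries of $A$ and $B$ lie in $[e^{-11},e^{11}]$, and $\|A-B\|_\star\le C\sqrt\Lambda$. Write $\log A-\log B=(A-B)\zeta$, with $\zeta_l$ between $1/A_l$ and $1/B_l$. Then $|\zeta_l-1|\le C(|\log B_l|+|A_l-B_l|)$, so $\|\zeta-1\|_2\le C$. The product inequality for $\|\cdot\|_\star$ concludes. ∎

**The score.** Define

$$\Delta_i=\max_{s=\pm1}\|L_{x^{i\to0}}-L_{x^{i\to s}}\|_\star,\qquad\chi_i=\min\{1,(2-\Delta_i/\gamma)_+\},\qquad W_i=\chi_i\,\frac{P_{x^{i\to0}}(\pi)}{P_x(\pi)} .$$

The function $P_xW_i=\chi_iP_{x^{i\to0}}$ does not depend on $x_i$, and it vanishes whenever $P_x$ does. Summing over $x_i$ proves (4). When $\chi_i>0$, we have $\|\log z_i\|_\star\le2\gamma\le1$. Hence $W_i\le e^{2\gamma}\le1+4\gamma$.

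*Proof of (5).* Fix $x_{-i}$. Write $P_0,P_\pm$ and $L_0,L_\pm$ according to the value of $x_i$, and let $G_s$ be the event $\|L_0-L_s\|_\star\le\gamma$.

If $\|z_i-1\|_\star\le\gamma/4$, then $\|\log z_i\|_\star\le\gamma$. Markov's inequality thus gives $P_s(G_s^c)\le16\gamma^{-2}\,\mathbb E_s\|z_i-1\|_\star^2$. Also $P_0(G_s)\ge e^{-\gamma}P_s(G_s)$. Therefore

$$\mathbb E[W_i\mid x]=\mathbb E_0\chi_i\ge P_0(G_+\cap G_-)\ge1-2\gamma-16\gamma^{-2}\sum_{s=\pm}\mathbb E_s\|z_i-1\|_\star^2 .$$

Since $|W_i-1|\le1-W_i+8\gamma$, Lemma 5 gives (5).

*Proof of (6).* On the indices with $\chi_i>0$, define $H^l_{ij}=\kappa^l_{ij}/(z_i^lz_j^l)$, and set the other entries to zero. Each $H^l$ is positive semidefinite, so

$$\delta^2\le\sum_{i,j}w_iw_j\,x_ix_jW_iW_j\Big(1+\sum_lH_{ij}^l\Big).$$

Since $H^l_{ii}\le(1+\nu)e^{2\gamma}-1\le\nu+8\gamma$, the diagonal terms contribute at most $(1+m\nu+C\gamma m)V$. By Lemma 5 and the next lemma, the other terms contribute at most $C\gamma mV$ in expectation. This completes the proof of Proposition 4, given Lemma 7.

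**Lemma 7.** *For $i\ne j$,*

$$\Big|\mathbb E\Big[x_ix_jW_iW_j\Big(1+\sum_lH_{ij}^l\Big)\Big]\Big|\le C\gamma^{-2}\,\mathbb E\Lambda_{ij}.$$

*Proof.* Fix all coordinates other than $i,j$. Write $P_{st},L_{st}$ for the input with $(x_i,x_j)=(s,t)\in\{-,0,+\}^2$. Since $p^l_{00}\le4p^l_{st}$, all nine likelihoods are positive when $P_{00}$ is.

A *corner* is a pair $\omega=(s,t)\in\{\pm\}^2$. Let $\Lambda_\omega$ be the value of $\Lambda_{ij}$ at $\omega$, taken to be $0$ when $P_\omega=0$. Put

$$U_{st}=L_{00}+L_{st}-L_{0t}-L_{s0}=\log z_{ij}-\log(z_iz_j).$$

The cut-off $\chi_i=\chi_i(t)$ does not depend on $s$, and $\chi_j=\chi_j(s)$ does not depend on $t$. Call $\omega$ *active* for $\pi$ if $\chi_i(t)\chi_j(s)>0$. In that case

$$\|L_{0t}-L_{\pm,t}\|_\star\le1,\qquad\|L_{s0}-L_{s,\pm}\|_\star\le1,\tag{9}$$

and the same holds on every prefix of $\pi$. Call a transcript, or a prefix, *regular* if $P_{00}>0$ and $\|U_\omega\|_\star\le1$ at all four corners. We must bound

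$$\frac14\sum_\pi\ \sum_{\omega=(s,t)\text{ active}}st\,P_\omega W_iW_j\Big(1+\sum_lH^l_{ij}\Big).\tag{10}$$

*Regular transcripts.* Suppose that $(s,t)$ is active. For $s'=\pm$, we have

$$L_{s'0}-L_{00}=(L_{s't}-L_{0t})-U_{s't},\tag{11}$$

so this difference has norm at most $2$. The same is true of $L_{0t'}-L_{00}$. It follows that $\|L_\omega-L_{00}\|_\star\le5$ at every corner. Hence $P_{00}\le e^5P_\omega$, and Lemma 6 gives $\|U_\omega\|_\star^2\le C\Lambda_\omega$.

At an active corner, $H^l_{ij}=\exp(U_\omega^l)-1$ and

$$P_\omega W_iW_j=\chi_i(t)\chi_j(s)\,P_{00}\exp\Big(-\sum_lU^l_\omega\Big).$$

The first-order terms in $U_\omega$ cancel, which leaves

$$P_\omega W_iW_j\Big(1+\sum_lH^l_{ij}\Big)=\chi_i(t)\chi_j(s)\,P_{00}\,\big(1+O(\|U_\omega\|_\star^2)\big).$$

After multiplication by $st$, the main terms sum to

$$P_{00}\,(\chi_i(+)-\chi_i(-))\,(\chi_j(+)-\chi_j(-)).$$

Since $L_{0t}-L_{st}=L_{00}-L_{s0}-U_{st}$, the first difference is at most $2\gamma^{-1}\max_\omega\|U_\omega\|_\star$ in absolute value. By symmetry, so is the second. Thus $\pi$ contributes at most $C\gamma^{-2}\sum_\omega P_\omega\Lambda_\omega$ to (10).

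*Irregular transcripts.* At an active corner, $W_iW_j\le e^2$. Moreover,

$$\Big|\sum_lH^l_{ij}\Big|\le\Big|\sum_l\kappa^l_{ij}\Big|+\|\kappa_{ij}\|_2\,\|1/(z_iz_j)-1\|_2\le C\sqrt{\Lambda_\omega}.$$

It therefore suffices to prove that

$$P_\omega(\pi\text{ is irregular and }\omega\text{ is active})\le C\sum_{\omega'}\mathbb E_{\omega'}\Lambda_{\omega'} .\tag{12}$$

Take $\omega=(+,+)$; the other corners are symmetric. For a transcript in this event, let $\pi'$ be its shortest irregular prefix, of length $l$. Evaluate all quantities on $\pi'$. We claim that

$$P_{++}\le C\sum_{\omega'}P_{\omega'}\Lambda_{\omega'}.\tag{13}$$

No such prefix extends another, and $\Lambda$ is nondecreasing under extension. Summing (13) over the prefixes therefore gives (12). We prove (13) in three cases.

*Case 1: $P_{00}=0$ or $\|U_{++}\|_\star>1$.* By (9), $\|\log(z_iz_j)\|_\star\le2$ at $(+,+)$. Lemma 6 gives $\Lambda_{++}\ge c$.

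Outside Case 1, all likelihoods are positive, and (9) gives $\|L_{00}-L_{++}\|_\star\le3$.

*Case 2: $\|U_{\omega'}\|_\star>1$ for $\omega'=(-,+)$ or $(+,-)$.* By (9), $\|L_{\omega'}-L_{++}\|_\star\le2$. So $P_{++}\le e^2P_{\omega'}$, and $\|\log z_{ij}\|_\star\le5$ at $\omega'$. Lemma 6 gives $\Lambda_{\omega'}\ge c$.

*Case 3: only $\omega'=(-,-)$ has $\|U_{\omega'}\|_\star>1$.* By (11) and its symmetric version, $y=L_{-0}+L_{0-}-2L_{00}$ has norm at most $4$. At $\omega'$ we have $\log z_{ij}=-y-U_{\omega'}$. By minimality of $\pi'$, the first $l-1$ entries of $U_{\omega'}$ have norm at most $1$. Hence

$$P_{++}\le e^3P_{00}\le e^8P_{\omega'}\,z_{ij}^l .$$

If $|U^l_{\omega'}|\le1$, then $\|\log z_{ij}\|_\star\le7$, and Lemma 6 gives $\Lambda_{\omega'}\ge c\ge c\,z^l_{ij}/4$. Otherwise,

$$\Lambda_{\omega'}\ge z_{ij}^l\big(1-\exp(-U^l_{\omega'}/2)\big)^2\ge c\,z_{ij}^l .$$

This proves (13) and the lemma. ∎

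**Proof of Theorem 2(a) and (b).** Fix the random bits of the algorithm and a parameter $\vartheta\in(0,1/2]$. Cut the stream into $m=\lceil\tau/h\rceil$ windows of $h=\max(1,\lfloor\vartheta(r-1)\rfloor)$ cycles, padding the last window with ignored cycles. An entry is missed throughout a window with probability $1/(1+\nu)$, where $1+\nu=(1+\frac1{r-1})^h$. Treating $h=1$ and $h\ge2$ separately gives

$$\frac\vartheta2\le\nu\le1,\qquad m\le\frac{5E}\vartheta,\qquad1+m\nu\le(1+\vartheta)^2\Big(1+\frac\tau{r-1}\Big).$$

A player who knows which entries appear in a window can sample the masks from their conditional law, run the algorithm and send its state. The algorithm is therefore a relay protocol.

For (a), suppose first that there is a single group. Put $b=u_{(s)}$; if $b=0$, there is nothing to prove. Let $w_i$ be $u_i/b$ clipped to $[-1,1]$. Then

$$V\ge s,\qquad b^2V=\mathcal T_s(u),\qquad u_iw_i\ge bw_i^2,\qquad\gamma^6\le\frac5{\vartheta C_\epsilon}.$$

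By (4) and (5),

$$\mathbb E[\delta(\theta-\hat\theta)]=\sum_iu_iw_i\,\mathbb EW_i\ge bV(1-C\gamma).$$

Cauchy–Schwarz and (6) then give

$$\mathbb E(\theta-\hat\theta)^2\ge\frac{(1-C\gamma)^2}{1+C\gamma/\nu}\cdot\frac{\mathcal T_s(u)}{1+m\nu}.$$

Choosing $\vartheta$ small and then $C_\epsilon$ large proves the bound. For several groups, apply it to $\langle\sigma,\theta\rangle$ and average over uniform signs $\sigma_g$.

For (b), take $\vartheta=1/2$ and $w=u$, again starting with a single group. Let $g$ be $\theta-\hat\theta$ clipped to $[-b-2,b+2]$, where now $b>0$ is arbitrary. Then $w_i\partial_ig\ge0$, and $w_i\partial_ig=1$ whenever $|\theta-\hat\theta|\le b$. By (4)–(6),

$$N\,\mathbb P(|\theta-\hat\theta|\le b)-C\gamma N\le\mathbb E[\delta g]\le C(b+2)\sqrt{mN}.$$

Since $\sqrt{m/N}\le\gamma^3$, the probability is at most $C(\gamma+b\sqrt{E/N})$.

For several groups, $\|\theta-\hat\theta\|\le b/2$ implies $|\langle\sigma,\theta-\hat\theta\rangle|\le b$ with probability at least $3/4$ over $\sigma$. Take $b$ to be a small multiple of $\sqrt{N/E}$, and $SE/N$ small. ∎

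**Proof of Theorem 2(c).** Let $J=\lfloor S/21\rfloor$. The lanes hold the $\min(N,J\lfloor E/8\rfloor)$ heaviest entries, and there are at least $E/4$ windows. An entry is missed in a window with probability at most $1/2$.

At the start of a window, the number $A$ of flags stored for one lane satisfies

$$\mathbb P(A\ge a)\le\sum_{j\ge a-1}2^{-j}=2^{2-a}\qquad(a\ge1).$$

Thus $\mathbb E2^{A/2}\le16$. The lanes are independent, so they store more than $10J$ flags in total with probability at most $16^J2^{-5J}=2^{-J}$. A lane can be encoded with $2A+1$ bits, so $10J$ flags fit in $S$ bits.

The storage grows only at the start of a window, in at most $N$ windows. Each entry in a lane has at least $E/8$ windows in which to appear. Hence all these entries are counted exactly once, except with probability

$$N2^{-J}+N2^{-E/8}\le N^{-2}.$$

The signs are independent of each other and of the masks, so the expected squared errors of the entries add up. Formula (1) handles the entries outside the lanes. ∎

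**Proof of Theorem 3.** The assumptions imply $k\le p/2$. Split the columns into $k$ classes of equal size. Choose orthonormal vectors $e_1,\dots,e_k$ supported on the first $p/2$ rows. A column of class $g$ is $e_g+y^{(i)}$, where $y^{(i)}$ has independent uniform entries $\pm(2p)^{-1/2}$ on the last $p/2$ rows. Thus $\|y^{(i)}\|=1/2$.

Let $\bar y_g$ be the mean of the $y^{(i)}$ in class $g$. Put $\bar x_g=e_g+\bar y_g$ and $R_g=\|\bar x_g\|\in[1,\sqrt5/2]$. Let $D_0$ have atoms $\bar x_g/R_g$. For a dictionary $D$, let $\delta_g$ be the distance from $\bar x_g/R_g$ to the nearest atom of $D$, up to sign.

*Excess risk controls the atoms.* Write the loss of a column as $\frac12\|x\|^2-\phi_D(x)$, where

$$\phi_D(x)=\max_\alpha\ \langle x,D\alpha\rangle-\tfrac12\|D\alpha\|^2-\tfrac12\|\alpha\|_1 .$$

Let $P_D$ be the projector onto the span of $D$. Both $\phi_D$ and $\frac12\|P_Dx\|^2-\phi_D(x)$ are convex in $x$. If $\Sigma$ is the pooled within-class covariance, Jensen's inequality gives

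$$0\le\frac1n\sum_i\phi_D(x^{(i)})-\frac1k\sum_g\phi_D(\bar x_g)\le\tfrac12\operatorname{Tr}(P_D\Sigma).$$

Let $\kappa\le1$ be the largest absolute inner product of an atom with $\bar x_g/R_g$. Then $\delta_g^2\le2(1-\kappa)$. With $t=\langle\bar x_g/R_g,D\alpha\rangle$, we have $\|D\alpha\|\ge|t|$ and $\kappa\|\alpha\|_1\ge|t|$. Maximizing over $t$ and using $1/\kappa\ge2-\kappa$ yields

$$\phi_D(\bar x_g)\le\tfrac12\Big(R_g-\frac1{2\kappa}\Big)_+^2\le\tfrac12\Big(R_g-\frac12\Big)^2-\frac{\delta_g^2}{16},$$

where the middle term is zero if $\kappa=0$. For $D_0$, we have $\phi_{D_0}(\bar x_g)=\frac12(R_g-\frac12)^2$.

The range of $\Sigma$ is orthogonal to all the $e_g$. With $\varsigma=\|\Sigma\|_{\rm op}$, it follows that

$$\operatorname{Tr}(P_D\Sigma)\le\varsigma\Big(k-\sum_g\|P_De_g\|^2\Big)=\varsigma\sum_g\operatorname{dist}(e_g,\operatorname{span}D)^2\le\varsigma\sum_g\big(2\|\bar y_g\|^2+3\delta_g^2\big).$$

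Combining these inequalities gives

$$\bar f(D)-\bar f(D_0)\ge\Big(\frac1{16k}-\frac{3\varsigma}2\Big)\sum_g\delta_g^2-\varsigma\sum_g\|\bar y_g\|^2.\tag{14}$$

A $(p/2)\times n$ matrix of independent signs has operator norm at most $C(\sqrt n+\sqrt p)$ with probability at least $0.99$ [19, Theorem 4.4.5]. Together with Markov's inequality, this shows that with probability at least $0.98$,

$$\varsigma\le\frac{C(n+p)}{np}\le\frac{CS}{knp}\le\frac{Cc}{kE},\qquad\sum_g\|\bar y_g\|^2\le\frac{25k^2}n .\tag{15}$$

*The atoms control the class means.* Assign an atom $d$ of $\hat D$ to class $g$ if $|\langle d,e_g\rangle|>3/4$. Each atom is assigned to at most one class. If class $g$ receives exactly one atom $d$, let $\hat y_g$ be the restriction of $d/\langle d,e_g\rangle$ to the last $p/2$ rows. Otherwise let $\hat y_g=0$. In all cases $\|\hat y_g-\bar y_g\|\le2$.

If $\delta_g\le1/8$, the nearest atom is assigned to $g$, because $2/\sqrt5-1/8>3/4$. If it is the only such atom, then $\|\hat y_g-\bar y_g\|\le2\delta_g$. There are no more classes with several atoms than classes with none. So the remaining classes number at most $2\,\#\{g:\delta_g>1/8\}\le128\sum_g\delta_g^2$. Therefore

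$$\sum_g\|\hat y_g-\bar y_g\|^2\le C\sum_g\delta_g^2 .$$

The coordinates of $(n/k)\sqrt{2p}\,\bar y_g$ are group sums of the $np/2$ random signs. Theorem 2(b) thus gives $\sum_g\delta_g^2\ge c'k^2/(nE)$ with probability at least $0.9$, for a universal $c'>0$. Insert this and (15) into (14), and take $c$ small compared with $c'$. ∎

The memory threshold cannot be raised for this distribution. Once $SE\ge Cnp$ and $S,E\ge C\log(2N)$, Algorithm 2 computes $D_0$ exactly with high probability, using $O(kp)$ integer accumulators. By (14) and (15), the excess risk of $D_0$ is $O(k^2(n+p)/(n^2p))$. When $E$ is of order $np/S$, this is smaller than the bound of Theorem 3 by a factor of order $S/(k(n+p))$.

**Conclusion.** Under random masks, memory matters at two scales. At the scale of one statistic per column, it lets weak views of a column accumulate, and it is necessary for finding an atom as fast as possible. Removing the variance of the masks requires the larger scale $np/E$. Between the two, the averaging used by SOMF is optimal for linear statistics with evenly spread weights. A faster rate requires reading whole columns or controlling the masks, for instance by drawing them without replacement. Theorem 1 treats a single atom and leaves a factor $\ell^{5/2}$ between its bounds; its sharp form for several sparse atoms remains open.

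## References

[1] J. Mairal, F. Bach, J. Ponce, G. Sapiro. Online learning for matrix factorization and sparse coding. *JMLR*, 11:19–60, 2010.

[2] A. Mensch, J. Mairal, B. Thirion, G. Varoquaux. Dictionary learning for massive matrix factorization. *ICML*, 2016.

[3] A. Mensch, J. Mairal, G. Varoquaux, B. Thirion. Subsampled online matrix factorization with convergence guarantees. arXiv:1611.10041, 2016.

[4] A. Mensch, J. Mairal, B. Thirion, G. Varoquaux. Stochastic subsampling for factorizing huge matrices. *IEEE Transactions on Signal Processing*, 66(1), 2018.

[5] H. Lyu. Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. arXiv:2201.01652, 2022.

[6] M. Schmidt, N. Le Roux, F. Bach. Minimizing finite sums with the stochastic average gradient. arXiv:1309.2388, 2013.

[7] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

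[8] A. Gonen, D. Rosenbaum, Y. Eldar, S. Shalev-Shwartz. Subspace learning with partial information. *JMLR*, 17, 2016.

[9] Y. Arjevani, A. Daniely, S. Jegelka, H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.

[10] D. Woodruff. The average-case complexity of counting distinct elements. *ICDT*, 2009.

[11] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41(5), 2012.

[12] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[13] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[14] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

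[15] V. Feldman, W. Perkins, S. Vempala. Subsampled power iteration: a unified algorithm for block models and planted CSP's. *NIPS*, 2015.

[16] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[18] H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
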